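\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round,semicolon]{natbib}

\newtheorem{prop}{Proposition}

\def\IR{{\mathbb{R}}}
\def\x{{\boldsymbol x}}
\def\y{{\boldsymbol y}}
\def\bu{{\boldsymbol u}}
\def\D{{\mathcal D}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\bf A short proof of the facet bound for Tukey trimmed regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Tukey $\kappa$-trimmed region of $n$ observations in $\IR^p$ collects the
points whose Tukey depth is $\kappa$ or more. For data in general position,
Liu, Mosler and Mozharovskyi have shown that such a region has at most
$2\binom{n}{p-1}/p$ facets. We give a short, self-contained proof. The region
is written as an intersection of convex hulls of subsamples, and the geometric
core of the earlier argument is replaced with the sign of one $3\times 3$
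determinant. The proof also covers regions with empty interior, and a small
addition extends the bound to tied and weighted data.
\end{abstract}

\section{Introduction}

Let $\x_1,\dots,\x_n$ be observations in $\IR^p$, $n>p\ge 2$. Following
\cite{Tukey75} and \cite{DonohoG92}, the \emph{Tukey depth} of a point $\x$ is
\begin{equation}\label{eq:depth}
  d(\x)=\min_{\|\bu\|=1}\ \frac1n\,\#\{i:\bu^\top\x_i\ge\bu^\top\x\}\,,
\end{equation}
and for $0<\kappa\le1$ the \emph{Tukey $\kappa$-region} is
\[
  \D(\kappa)=\{\x\in\IR^p: d(\x)\ge\kappa\}\,.
\]
These regions are convex polytopes that play the role of interquantile
intervals for multivariate data. Exact algorithms describe a region by its
facets \citep{LiuMM19,FojtikLMN24}, so the number of facets determines the size
of their output.

The data is \emph{in general position} if no hyperplane contains more than $p$
observations. Under this assumption \citet[Corollary~1]{Liu14} bounds the
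number of facets by $n(n-1)$ when $p=3$. The quadratic order in this dimension
is also known from computational geometry, where the region is studied through
a dual arrangement of planes \citep{AgarwalSW08}. For arbitrary $p$,
\cite{LiuMM19}, hereafter LMM, obtain the bound
\begin{equation}\label{eq:bound}
  \frac{2}{p}\binom{n}{p-1}
\end{equation}
for every region that is not a singleton (Proposition~3 of the arXiv version).

Their proof ends with a double count, which needs two facts. The first is that
every facet lies on a hyperplane through $p$ observations. LMM use it without
proof. It is derived by \cite{PaindaveineS11} through directional quantile
regression, and by \citet[Lemma~3]{LiuLZ16} through cones of directions and
rotations of halfspaces. The second fact is that at most two of these
hyperplanes pass through any given $p-1$ observations. LMM reach it in three
steps. They tilt a hyperplane, as in \cite{DyckerhoffM16}, to locate its
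intersection with the region. They then project the region onto a plane along
a so-called $\kappa$-outside ridge and locate the image of the ridge. Finally
they select two halfplanes in this projection.

We keep the double count of LMM and shorten everything that precedes it. The
first fact is inherited from convex hulls of subsamples, for which it is
immediate. The second is a matter of dimension: the affine functions that
define three different facets are linearly independent, whereas those
vanishing at $p-1$ observations form a space of dimension two. No quantiles,
tilting, projections or duality are needed, and the depth enters only once.

Both tools are classical. The representation by convex hulls restates a known
description of the depth: $n\,d(\x)$ is the least number of observations whose
removal leaves $\x$ outside the convex hull of the rest
\citep[e.g.][Section~2.2]{KaplanSS20}. It also underlies the usual proof of the
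centerpoint theorem \citep[Section~1.4]{Matousek02}. The linear independence is
the polar form of the fact that no three vertices of a polytope are collinear.
Our contribution is the observation that these two tools suffice.

Section~\ref{sec:bound} contains the proof. Section~\ref{sec:general} removes
the assumption of general position, and Section~\ref{sec:conclusion} closes
with some remarks.

Some notation is used throughout. Let $m=\lceil n\kappa\rceil$, and let
$C_I=\conv\{\x_i:i\in I\}$ for nonempty $I\subset\{1,\dots,n\}$. A hyperplane
is \emph{observational} if it contains $p$ affinely independent observations,
and so are the two closed halfspaces that it bounds. A \emph{facet} of a
polytope $P$ is a face of dimension $\dim P-1$. Apart from the strict
separation of a point from a polytope not containing it, we use two textbook
facts (\citealp[Lecture~2]{Ziegler95}; \citealp[Chapter~8]{Schrijver86}):
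\begin{itemize}
  \item[(P1)] A $p$-dimensional polytope in $\IR^p$ is an intersection of
  finitely many closed halfspaces, each bounded by a hyperplane through $p$
  affinely independent vertices.
  \item[(P2)] If a polytope $P$ with $\dim P\ge1$ is the solution set of
  finitely many affine inequalities $f\ge0$, then each facet equals
  $P\cap\{f=0\}$ for one of these $f$. A point in the relative interior of a
  facet lies in no other facet.
\end{itemize}

\section{Proof of the bound on the number of facets}\label{sec:bound}

In this section the data is in general position, so that any $p+1$ or fewer
observations are affinely independent. We first describe the region.

\begin{prop}\label{prop:hulls}
If $\D(\kappa)$ is nonempty, it is a polytope and an intersection of finitely
many observational halfspaces.
\end{prop}

\noindent{\bf Proof:} By \eqref{eq:depth}, $d(\x)<\kappa$ holds if and only if
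there are a direction $\bu$ and a set $I$ of $n-m+1$ indices with
$\bu^\top\x_i<\bu^\top\x$ for all $i\in I$. By separation, such a $\bu$ exists
for a given $I$ if and only if $\x\notin C_I$. Hence
\begin{equation}\label{eq:hulls}
  \D(\kappa)=\bigcap_{\#I=n-m+1}C_I\,.
\end{equation}
Here $n-m+1>p$. Otherwise $\D(\kappa)$ would lie in every facet of the simplex
$C_{\{1,\dots,p+1\}}$, and these facets have no common point. So every $C_I$ in
\eqref{eq:hulls} is $p$-dimensional, and (P1) applies to it. \hfill$\Box$

\medskip
The next statement holds for any polytope, whatever its dimension.

\begin{prop}\label{prop:three}
Let $f_1,f_2,f_3$ be affine functions on $\IR^p$ that are nonnegative on a
polytope $P$. If the sets $P\cap\{f_j=0\}$ are three different facets of $P$,
then $f_1,f_2,f_3$ are linearly independent.
\end{prop}

\noindent{\bf Proof:} Choose $\y_k$ in the relative interior of the $k$-th
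facet. By (P2), $f_j(\y_k)$ is zero for $j=k$ and positive for $j\ne k$.
Therefore
\[
  \det\bigl(f_j(\y_k)\bigr)_{j,k=1}^3
  =f_1(\y_2)f_2(\y_3)f_3(\y_1)+f_1(\y_3)f_2(\y_1)f_3(\y_2)>0\,.
  \tag*{$\Box$}
\]

The bound of LMM now follows by counting.

\begin{prop}\label{prop:main}
Let $0<\kappa\le1$. If $\D(\kappa)$ contains more than one point, it has at
most $2\binom{n}{p-1}/p$ facets.
\end{prop}

\noindent{\bf Proof:} By Proposition~\ref{prop:hulls} and (P2), for each facet
$F$ we can choose an affine function $f_F$ that is nonnegative on $\D(\kappa)$,
vanishes at $p$ observations, and satisfies $F=\D(\kappa)\cap\{f_F=0\}$.

Count the pairs $(F,J)$ in which $J$ is a set of $p-1$ observations and $f_F$
vanishes on $J$. Each facet occurs in $p$ pairs. The affine functions vanishing
on a given $J$ form a vector space of dimension $(p+1)-(p-1)=2$, so by
Proposition~\ref{prop:three} each $J$ occurs in at most two pairs. The number
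$N$ of facets thus satisfies $pN\le2\binom{n}{p-1}$. \hfill$\Box$

\medskip
When $\D(\kappa)$ has interior points, its facets correspond one-to-one to the
observational hyperplanes containing them, which LMM call non-redundant. These
are therefore bounded in number by \eqref{eq:bound} as well. A region that is
not a singleton can also have empty interior, even in general position
\citep[Example~2]{PokornyLN22}. Proposition~\ref{prop:main} then counts its
facets within its affine hull. If only $(p-1)$-dimensional faces are regarded
as facets, such a region has at most one, and the bound is trivial.

As LMM note, equality holds for $n=p+1$ and $\kappa=1/n$, where the region is a
simplex.

\section{Tied and weighted data}\label{sec:general}

The bound has been proved above in full. We now show that the same argument
gives somewhat more. Assume only that the affine hull of the observations is
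$\IR^p$, and give them positive weights $w_i$ summing to one. In
\eqref{eq:depth}, the relative frequency is replaced with the total weight.
The separation argument that gave \eqref{eq:hulls} shows that $\D(\kappa)$ is
the intersection of all $C_I$ with $\sum_{i\in I}w_i>1-\kappa$. The following
result therefore applies to it.

\begin{prop}\label{prop:general}
Let the observations affinely span $\IR^p$. Let $P$ be the intersection of one
or more sets $C_I$, and suppose that $P$ contains more than one point. If $n_0$
distinct observations are not in the relative interior of $P$, then $P$ has at
most $2\binom{n_0}{p-1}/p$ facets.
\end{prop}

\noindent{\bf Proof:} Given $I$, choose a minimal index set $T$, possibly
empty, such that $C_{I\cup T}$ is $p$-dimensional. For $t\in T$, minimality
implies that the observations indexed by $(I\cup T)\setminus\{t\}$ span a
hyperplane $H_t$ which misses $\x_t$. A convex combination of the observations
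indexed by $I\cup T$ lies in $H_t$ if and only if the coefficient of $\x_t$ is
zero. Hence
\[
  C_I=C_{I\cup T}\cap\bigcap_{t\in T}H_t\,.
\]
Each $H_t$ is the intersection of two observational halfspaces, and (P1)
applies to $C_{I\cup T}$. So $P$ is an intersection of finitely many
observational halfspaces.

By (P2), each facet $F$ is thus cut out by an affine function $f_F$ that is
nonnegative on $P$ and vanishes at $p$ affinely independent observations. None
of these is in the relative interior of $P$, since $f_F$ would then vanish on
all of $P$. Now count pairs as in Proposition~\ref{prop:main}, with $J$ running
over the affinely independent sets of $p-1$ among the $n_0$ observations. Each
facet occurs in at least $p$ pairs, and each $J$ in at most two. \hfill$\Box$

\section{Concluding remarks}\label{sec:conclusion}

The bound \eqref{eq:bound} depends on a single property of the Tukey region,
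namely that it is an intersection of finitely many observational halfspaces.
The number of observations that such a halfspace cuts off plays no part in the
count. This is why the proof can dispense with the ridges and projections of
the earlier argument, and why ties and weights do not affect the result.

The works cited in the introduction provide finer information, which we have
not reproved. In particular, for data in general position it suffices to use
the observational halfspaces that cut off exactly $m-1$ observations
\citep{PaindaveineS11}. That fact is needed to compute a region efficiently,
but not to bound the number of its facets.

\end{document}
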